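# The Least Offset for Safe Incremental Stabilization of Partially Unknown Second-Order Systems on Sets Closed under Braking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental stability asks that trajectories driven by the same input approach one another. For constrained second-order systems with an unknown drift, the existing Gaussian process design guarantees this only up to an offset, and only inside an enlarged safe set. We determine how small the offset can be. We assume a known invertible input matrix and a known bound on the norm of the drift in the Hilbert space of a sufficiently regular kernel. The safe set is bounded, open, connected and closed under braking, and its set $Q$ of positions satisfies a mild tameness condition. The infimum of the achievable offsets is then the infimum of the diameters of the sets into which $Q$ can be deformed within itself, whatever the model error. The offset can be zero if and only if $Q$ is contractible, and convergence can then be made exponential. In every dimension, static feedback suffices and keeps the safe set itself invariant. The estimates hold on each compact set of initial states, and no bound is imposed on the control.

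## 1 Introduction

A system is incrementally stable when any two trajectories that receive the same input approach each other. Incremental input-to-state stability ($\delta$-ISS) also bounds the effect of a difference between the inputs [1]. For known models it can be enforced by backstepping [2]. When the drift must be learned, Gaussian process (GP) regression [3] provides a model with error bounds, and contraction-based designs using such models appear in [4].

State constraints make the problem harder. Sangeerth, Sundarsingh, Dey and Jagtap [5, Theorem 4.2] treat second-order systems by combining a GP model with a control barrier function. They obtain incremental input-to-state *practical* stability ($\delta$-ISpS), in which trajectories approach each other only up to an offset $c>0$. The offset depends on the model error and on the size of the barrier correction, and the invariant set is an enlargement of the safe set. Sangeerth, Ghosh and Jagtap [6, Theorem 5.2] have since removed the offset on a chosen compact subset of a star-shaped safe set. However, their input matrix must have full row rank in the whole state space, which excludes the systems of [5]. Neither work gives a lower bound on the offset.

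We find the optimal offset for the systems of [5]. In place of a barrier function, we assume that slowing down never violates the constraints and that the set $Q$ of safe positions is tame (Assumption 3.4). Obstacles are allowed. As in [6], we need a regular kernel and a known norm bound for the drift. Under these assumptions, Theorem 4.1 shows the following, with estimates on compact sets of initial states.

- The infimum of the achievable offsets is a geometric quantity $\omega(Q)$. No controller with continuous dependence on the initial state does better, even with memory and an exact model. Static feedback comes arbitrarily close for every data set.
- Exact $\delta$-ISS is achievable if and only if $Q$ is contractible. Static feedback then achieves it with an exponential rate.
- In both cases the safe set is invariant, without enlargement or shrinking.

The lower bound is a quantitative form of the classical topological obstruction to stabilization [7, 8]. The main work is to match it by static feedback. Backstepping from a stabilizing velocity field is not enough: it requires $Q$ to be homeomorphic to $\mathbb R^n$ [7], and some contractible domains are not [9]. Our main tool, Lemma 4.2, uses the velocity as memory. With at least three degrees of freedom, it turns a suitable generic function of position and velocity into a control Lyapunov function by a triangular change of the velocity variable. Converse theorems such as [10] instead start from a compatible pair of Lyapunov and barrier functions.

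We borrow the nonlinear damping used against bounded errors from [11]. From [6] we take the use of a Lipschitz bound on the GP error and of coordinates that blow up at the boundary.

**Notations.** The norm $\|\cdot\|$ is Euclidean and $\|\cdot\|_\infty$ is the essential supremum. Gradients are row vectors, and smooth means $C^\infty$. A real function is *proper* if its sublevel sets are compact. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [1].

## 2 Incremental Stability with and without an Offset

Consider a closed loop $\dot x=F(x,\upsilon)$ on an open set $X$. The map $F$ is locally Lipschitz, and the external input $\upsilon$ is measurable with values in a compact set. We write $x_{a\upsilon}$ for the trajectory starting at $a$.

**Definition 2.1.** The system is *safe* if, for every compact $C\subset X$, all trajectories from $C$ exist for all $t\ge0$ and stay in one compact subset of $X$. A compact set $\mathcal E\subset X$ is *absorbing* if, for every such $C$, there is $T$ such that all trajectories from $C$ lie in $\mathcal E$ for $t\ge T$.

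**Definition 2.2.** A safe system is *$\delta$-ISpS with offset $c\ge0$* if, for every compact $C\subset X$, there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that
$$\|x_{a\upsilon}(t)-x_{a'\upsilon'}(t)\|\le\beta(\|a-a'\|,t)+\gamma(\|\upsilon-\upsilon'\|_\infty)+c\tag{1}$$
for all $a,a'\in C$, all inputs and all $t\ge0$. It is *exponentially $\delta$-ISS* if one can take $c=0$, $\beta(d,t)=Me^{-\kappa t}d$ and $\gamma(d)=Md$, with $\kappa>0$ independent of $C$.

In a safe system, the closure of the set reachable from $C$ is compact and forward invariant. Thus (1) is the estimate of [5], required on compact invariant sets that exhaust $X$, with one controller and one offset for all of them.

**Theorem 2.3.** *Let the system be safe, with absorbing set $\mathcal E$.*

*(a) It is $\delta$-ISpS with offset $\operatorname{diam}\mathcal E$.*

*(b) Suppose that a Lipschitz function $V$ on $\mathcal E\times\mathcal E$ and positive constants $c_1,c_2,c_3,\kappa$ satisfy*
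$$c_1\|x-x'\|\le V(x,x')\le c_2\|x-x'\|,\qquad \dot V\le-\kappa V+c_3\|\upsilon-\upsilon'\|,$$
*the latter almost everywhere along pairs of trajectories in $\mathcal E$. Then the system is exponentially $\delta$-ISS.*

*Proof.* Fix $C$ and the corresponding $T$. The trajectories from $C$ stay in a compact set, on which $F$ is Lipschitz. By Grönwall's inequality, their distance on $[0,T]$ is at most $M_1(\|a-a'\|+\|\upsilon-\upsilon'\|_\infty)$ for some $M_1$. After time $T$ it is at most $\operatorname{diam}\mathcal E$. This proves (a), with $\beta(d,t)=M_1e^{T-t}d$. For (b), combine the bound on $[0,T]$ with
$$V(t)\le e^{-\kappa(t-T)}V(T)+(c_3/\kappa)\|\upsilon-\upsilon'\|_\infty,\qquad t\ge T.\qquad\square$$

## 3 System Class and Preliminaries

### 3.1 Second-Order Systems

As in [5], the plant is
$$\dot x_1=x_2,\qquad \dot x_2=f(x)+g(x)u,\tag{2}$$
with $x=(x_1,x_2)\in X\subset\mathbb R^n\times\mathbb R^n$ and $u\in\mathbb R^n$.

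**Assumption 3.1.** The drift $f$ is unknown. The matrix $g$ is known, locally Lipschitz and invertible on $X$.

**Assumption 3.2.** Each $f_i$ belongs to the reproducing kernel Hilbert space of a known kernel $k_i$, and $\|f_i\|_{k_i}\le\Lambda_i$ with $\Lambda_i$ known. There are constants $\kappa_0,\kappa_1$ such that, on $X$,
$$k_i(x,x)\le\kappa_0^2,\qquad k_i(x,x)-2k_i(x,x')+k_i(x',x')\le\kappa_1^2\|x-x'\|^2 .$$

On bounded sets, these inequalities hold for linear and squared-exponential kernels, and for Matérn kernels of smoothness greater than one.

### 3.2 The Gaussian Process Model

Given sample points $x^{(1)},\dots,x^{(N)}$ and a vector $\mathbf y_i$ of noisy values of $f_i$, the posterior mean is
$$\mu_i=\sum_{j}\vartheta_{ij}\,k_i(x^{(j)},\cdot),\qquad \vartheta_i=(\mathbf K_i+\rho_f^2I)^{-1}\mathbf y_i .$$
Here $\mathbf K_i$ is the Gram matrix and $\rho_f^2>0$ is the noise variance. Put $\Delta=f-\mu$.

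**Proposition 3.3.** *Under Assumption 3.2, let $\Gamma^2=\sum_i\big(\Lambda_i+(\vartheta_i^\top\mathbf K_i\vartheta_i)^{1/2}\big)^2$, $\bar d=\kappa_0\Gamma$ and $\ell=\kappa_1\Gamma$. For every data set and all $x,x'\in X$,*
$$\|\Delta(x)\|\le\bar d,\qquad \|\Delta(x)-\Delta(x')\|\le\ell\|x-x'\|.\tag{3}$$

*Proof.* Since $\|\mu_i\|_{k_i}^2=\vartheta_i^\top\mathbf K_i\vartheta_i$, we have $\sum_i\|\Delta_i\|_{k_i}^2\le\Gamma^2$. Apply the Cauchy–Schwarz inequality to the inner products of $\Delta_i$ with $k_i(x,\cdot)$ and with $k_i(x,\cdot)-k_i(x',\cdot)$. $\square$

Only (3) is used below. One may substitute the high-probability constants of [6, Section 4] where they apply, and our conclusions then hold with the same probability.

### 3.3 Safe Sets and Their Width

Let $Q$ be the projection of $X$ to the position variable.

**Assumption 3.4.** The set $X$ is nonempty, bounded, open and connected. It is *closed under braking*: if $x\in X$, then $(x_1,tx_2)\in X$ for all $t\in[0,1]$. The set $Q$ is *tame*: it carries a smooth proper function $b$ whose critical points form a compact set.

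Tameness holds if $Q$ is the interior of a compact smooth domain. It also holds if $Q$ is diffeomorphic to $\mathbb R^n$, in particular if $Q$ is convex. The braking condition covers products $Q\times X_2$ with $X_2$ star-shaped about $0$, as well as position-dependent speed limits.

Let $S$ be a sublevel set of $b$ at a level above all critical values. After composing $b$ with a suitable nondecreasing function, we may assume that $b\ge0$, that $S=\{b=0\}$, and that $\nabla b\neq0$ outside $S$. Every set $\{b\le t\}$ with $t\ge0$ is then a compact smooth domain and a deformation retract of $Q$ [12, §3].

**Definition 3.5.** The *width* of $Q$ is
$$\omega(Q)=\inf\{\operatorname{diam}\varphi(Q):\ \varphi:Q\to Q\text{ is continuous and homotopic in }Q\text{ to the identity}\}.$$

The next lemma removes the velocity constraint without changing the direction of the velocity.

**Lemma 3.6.** *Under Assumption 3.4, for every compact $Q_1\subset Q$ there is a smooth $\sigma:X\to[1,\infty)$, equal to $1$ near $Q_1\times\{0\}$, such that $x\mapsto(x_1,\sigma(x)x_2)$ is a diffeomorphism of $X$ onto $Q\times\mathbb R^n$.*

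*Proof.* Choose a smooth proper function $b_X$ on $X$ that vanishes near $Q_1\times\{0\}$, and set
$$\sigma(x)=\int_0^1\big(1+\|\nabla_{x_2}b_X(x_1,tx_2)\|^2\big)\,dt .$$
Along a ray $x_2=te$ with $\|e\|=1$, the function $t\sigma$ has derivative $1+\|\nabla_{x_2}b_X(x_1,te)\|^2$. It is therefore strictly increasing and at least $b_X(x_1,te)-b_X(x_1,0)$, which tends to infinity as the ray leaves $X$. Hence the map is bijective. Its Jacobian determinant is $\sigma^{n-1}\partial_t(t\sigma)>0$. $\square$

## 4 Optimal Incremental Stability with Safety

We use control laws of the form
$$u=g(x)^{-1}\big[-\mu(x)+\alpha+\upsilon\big],\qquad \upsilon\in W,\tag{4}$$
where $W\subset\mathbb R^n$ is nonempty and compact, and $\alpha$ is to be designed. They give $\dot x_2=\alpha+\Delta(x)+\upsilon$.

**Theorem 4.1.** *Consider system (2) under Assumptions 3.1, 3.2 and 3.4, with any data set.*

*(i) Suppose that a controller makes the system safe and $\delta$-ISpS with offset $c$, and that $x_{a\upsilon}(t)$ is continuous in $(t,a)$. The controller may be dynamic or time-varying and may depend on $f$. Then $c\ge\omega(Q)$. If $c=0$, then $Q$ is contractible.*

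*(ii) For every $c>\omega(Q)$ there is a smooth $\alpha(x)$ such that (4) makes the system safe and $\delta$-ISpS with offset $c$.*

*(iii) Let $Q$ be contractible and let $\varepsilon>0$. Let $R$ be a nonempty compact subset of an open set $Q'\subset Q$ that is diffeomorphic to $\mathbb R^n$. There is a smooth $\alpha(x,r)$ such that (4) makes the system safe and exponentially $\delta$-ISS with respect to $(\upsilon,r)\in W\times R$. Moreover, there is $M'$ such that, whenever $r(\cdot)$ is Lipschitz,*
$$\limsup_{t\to\infty}\|x(t)-(r(t),0)\|\le\varepsilon+M'\|\dot r\|_\infty.\tag{5}$$

*The maps $\alpha$ depend on $f$ and on the data only through $\bar d$ and $\ell$.*

If $R$ is a single point, the only input in (iii) is $\upsilon$, as in [5]. The set-point input $r$ shows that removing the offset need not confine the plant to the vicinity of one position. When $Q$ is convex, $R$ can be any nonempty compact subset of $Q$.

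### 4.1 Control Lyapunov Functions by Shearing

Let $U(q,w)$ be smooth on $Q\times\mathbb R^n$, and write
$$\Sigma=\{\nabla_wU=0\},\qquad p=\nabla_qU .$$
We call $U$ *descending* at $(q,w)$ if $(q,w)\notin\Sigma$ or $pw<0$. This is the control Lyapunov condition for the system $\dot q=w$ with input $\dot w$.

Suppose that $(q,w)\mapsto(q,\theta(q,w))$ is a diffeomorphism. By the chain rule, expressing $U$ in the variables $(q,\theta)$ changes neither $\Sigma$ nor the values of $p$ on $\Sigma$. Thus, at a point of $\Sigma$,
$$U\text{ is descending in the variables }(q,\theta)\iff p\,\theta<0.\tag{6}$$

A *shear* over an open set $O\subset Q$ is a smooth map $\theta:O\times\mathbb R^n\to\mathbb R^n$ with components
$$\theta_l=\tau_0(q)\,w_l+\tau_l(q,w_1,\dots,w_{l-1}),\qquad \tau_0>0 .$$
Every shear defines a diffeomorphism $(q,w)\mapsto(q,\theta)$ of $O\times\mathbb R^n$. A convex combination of shears, with weights depending smoothly on $q$, is a shear.

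**Lemma 4.2.** *Let $n\ge3$. There is a set $\mathcal G\subset C^\infty(Q\times\mathbb R^n)$, dense in the Whitney $C^\infty$ topology, such that the following hold for every $U\in\mathcal G$ for which $w$ is bounded on $\Sigma$.*

*(a) Let $O\subset Q$ be open. Let $Z\subset\Sigma$ be a relatively closed subset of $O\times\mathbb R^n$ containing no critical point of $U$. Then some shear over $O$ satisfies $p\,\theta<0$ on $Z$.*

*(b) If $(q^*,w^*)$ is a critical point of $U$, then the points of $\Sigma$ over $q^*$ have distinct coordinates $w_1$, and $p_n\ne0$ at all of them except $(q^*,w^*)$.*

*Proof.* We identify a finite obstruction to (a), show that it is generically absent, and then construct the shear.

*Step 1: the obstruction.* A *balanced family* consists of $j\ge1$ distinct points $z^i=(q,w^i)\in\Sigma$ over the same $q$, with weights $m_i>0$ of sum one, such that
$$\sum_{i:\ (w^i_1,\dots,w^i_{l-1})=\bar w}m_i\,p_l(z^i)=0\qquad\text{for all }1\le l\le n,\ \bar w\in\mathbb R^{l-1}.\tag{7}$$
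A balanced family with $j=1$ is a critical point.

*Step 2: genericity.* We use the multijet transversality theorem [13, Theorem II.4.13]. It states that, for a residual set of functions $U$, the map sending $j$ distinct points to the 1-jets of $U$ at those points is transverse to a given submanifold of the multijet space. Here the source has dimension $2nj$ and the multijet space has dimension $4nj+j$. A semialgebraic set is a finite union of smooth submanifolds [14, Chapter 2]. Hence a semialgebraic set of codimension greater than $2nj$ is generically avoided.

Fix $j\ge2$. For each $l$, fix the partition of the indices according to equality of $(w^i_1,\dots,w^i_l)$, and let $N_l$ be its number of classes. Thus $N_0=1$ and $N_n=j$. The multijets of balanced families with this pattern lie in a semialgebraic set described by the following parameters:

- $n$ for the point $q$;
- $N_1+\dots+N_n$ for the vectors $w^i$;
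- $j-1$ for the weights;
- $nj-(N_0+\dots+N_{n-1})$ for the covectors $p(z^i)$, because the nontrivial equations (7) involve disjoint sets of their entries;
- $j$ for the values of $U$.

The total is $n+nj+2(j-1)+j$. The codimension is therefore at least
$$2nj+(n-2)(j-1)>2nj .$$
There are countably many patterns, so a generic $U$ has no balanced family with $j\ge2$.

For (b), consider $j\in\{2,3\}$ distinct points of $\Sigma$ over the same $q$, the first of which is critical. This imposes $2nj$ independent linear equations on the multijet. A failure of (b) imposes one more, so it is generically avoided too. Let $\mathcal G$ be the intersection of all these residual sets. It is dense because the Whitney topology has the Baire property [13, Section II.3].

*Step 3: elimination.* We eliminate coordinates in the manner of Fourier and Motzkin. Define sets $\mathcal K_l\subset O\times\mathbb R^l\times\mathbb R^n$, starting from $\mathcal K_n=\{(z,p(z)):z\in Z\}$. For $\bar w\in\mathbb R^{l-1}$, put
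$$C_l(q,\bar w)=\operatorname{conv}\{p:\ (q,(\bar w,t),p)\in\mathcal K_l\text{ for some }t\in\mathbb R\},$$
$$\mathcal K_{l-1}=\{(q,\bar w,p):\ p\in C_l(q,\bar w),\ p_l=0\}.$$
The part of $\mathcal K_n$ over a compact subset of $O$ is compact. By Carathéodory's theorem, the same holds for every $\mathcal K_l$.

We claim that each $(q,\bar w,p)\in\mathcal K_l$ can be written as a finite convex combination $p=\sum_im_ip(z^i)$, where the points $z^i\in Z$ begin with $(q,\bar w)$ and the equations (7) of index greater than $l$ hold. This is clear for $l=n$. In passing from $l$ to $l-1$, we take a convex combination of such representations and merge repeated points. The equations of index greater than $l$ persist because they are linear in the weights. The only nontrivial equation of index $l$ is $p_l=0$. This proves the claim.

An element of $\mathcal K_0$ would thus give a balanced family in $Z$. The hypothesis on $Z$ excludes $j=1$, and Step 2 excludes $j\ge2$. Hence $\mathcal K_0=\emptyset$.

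*Step 4: back substitution.* We construct $\tau_1,\dots,\tau_n$ successively so that
$$p_1\tau_1+\dots+p_l\tau_l<0\quad\text{on }\mathcal K_l.\tag{8}$$
For $l=0$ this is vacuous. Assume it for $l-1$, fix $(q,\bar w)$, and put $A(p)=\sum_{i<l}p_i\tau_i$. The image of $C_l(q,\bar w)$ under $p\mapsto(p_l,A(p))$ is compact and convex, and it misses the closed ray $\{0\}\times[0,\infty)$. Strict separation gives $t\in\mathbb R$ and $t'\ge0$ with $tp_l+t'A(p)<0$ on $C_l(q,\bar w)$. By compactness we may increase $t'$ slightly, and then normalize to $t'=1$. If $C_l(q,\bar w)$ is empty, any $t$ will do.

By the compactness noted in Step 3, the same $t$ works at all points near $(q,\bar w)$. The admissible values of $t$ at each point form an interval. A partition of unity on $O\times\mathbb R^{l-1}$ therefore gives a smooth $\tau_l$ satisfying (8).

For $l=n$, (8) holds on $Z$. Since $Z$ is compact over compact subsets of $O$, it remains true after adding $\tau_0(q)\,pw$, for a sufficiently small smooth function $\tau_0>0$. $\square$

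### 4.2 From the Shape of $Q$ to a Lyapunov Function

**Proposition 4.3.** *Let Assumption 3.4 hold.*

*(a) For every $c>\omega(Q)$ there are a smooth proper $U$ on $Q\times\mathbb R^n$ and $\eta>0$ such that $U$ is descending on $\{U\ge\eta\}$ and the projection of $\{U\le\eta\}$ to $Q$ has diameter less than $c$.*

*(b) If $Q$ is contractible, there is a smooth proper $U\ge0$ that vanishes only at one point $(q^*,0)$ and is descending elsewhere. There is also a chart $y=\Phi(q)$ centred at $q^*$, with Jacobian $J$, such that near $(q^*,0)$, in the coordinates $y$ and $s=y+Jw$,*
$$\nabla_sU=0\ \text{ if }s=0,\qquad \nabla_sU\,s>0\ \text{ if }s\ne0.\tag{9}$$

*Proof.* For (a), fix a map $\varphi$ homotopic to the identity with $\operatorname{diam}\varphi(Q)<c$.

*Part (a) for $n\le2$.* It suffices to find a diffeomorphism $\Psi$ of $Q$ with $\operatorname{diam}\Psi(S)<c$. Indeed, put $\tilde b=b\circ\Psi^{-1}$ and $U=\tilde b+\|w+\nabla\tilde b^\top\|^2$. Then $pw=-\|\nabla\tilde b\|^2$ on $\Sigma$, and any small $\eta$ works. For $n=1$, the set $Q$ is an interval and $\Psi$ clearly exists.

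For $n=2$, choose a compact connected smooth domain $P$ with $\varphi(S)\subset P\subset Q$ and $\operatorname{diam}P<c$. Choose $S'=\{b\le t\}$ containing $P$ in its interior. By the Jordan curve theorem, each component of $S'\setminus\operatorname{int}P$ meets $P$ in exactly one circle. Add to $P$ the components that are discs. They lie in its convex hull, so the diameter does not change.

The remaining components have Euler characteristic at most zero. Since $\varphi|_S$ is homotopic to the inclusion, the map $H_1(P)\to H_1(S')\cong H_1(Q)$ is onto. The Euler characteristic of $P$ is therefore at most that of $S'$. By additivity, every remaining component has characteristic zero and is an annulus. So $S'$ is $P$ with collars attached. Sliding along these collars gives a diffeomorphism $\Psi$ of $Q$ with $\Psi(S')=P$.

*Part (b) for $n\le2$.* There is a diffeomorphism $\Phi:Q\to\mathbb R^n$; for $n=2$ this follows from the Riemann mapping theorem. Take
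$$U=\|y\|^2+\|s\|^2.\tag{10}$$
Then $\Sigma=\{s=0\}$, and there $pw=-2\|y\|^2$. This choice works in any dimension if $Q$ is diffeomorphic to $\mathbb R^n$.

From now on let $n\ge3$, and put $B(q,w)=b(q)+\|w-q\|^2$. This function is proper, and its critical set is its zero set $\{(q,q):q\in S\}$. In each part we construct a function $U_0$ equal to $B$ outside a compact set, and take $U\in\mathcal G$ close to $U_0$. We always require $|U-U_0|<1$ and $\|\nabla(U-U_0)\|<1$. Then $U$ is proper and $w$ is bounded on $\Sigma$, so Lemma 4.2 applies.

*Part (a) for $n\ge3$.* By smooth approximation there is a smooth homotopy $H_t:Q\to Q$ with $H_0=\mathrm{id}$ and $\operatorname{diam}H_1(S)<c$. We use the standard device of turning it into an isotopy of graphs. Let $\chi$ be a cutoff with compact support in $Q\times Q$ that equals $1$ on $\{(H_t(w),w):w\in S,\ 0\le t\le1\}$. Let $\Theta$ be the time-one map of the compactly supported time-dependent field $(\chi(q,w)\,\partial_tH_t(w),0)$ on $Q\times\mathbb R^n$. Then $\Theta(w,w)=(H_1(w),w)$ for $w\in S$.

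Put $U_0=B\circ\Theta^{-1}$. Its critical set is its zero set, which projects onto $H_1(S)$. Choose $\eta>0$ so that the projection of $\{U_0\le2\eta\}$ has diameter less than $c$. Take $U\in\mathcal G$ with $|U-U_0|<\eta/2$ and with no critical point in $\{U_0\ge\eta/2\}$. Apply Lemma 4.2(a) with $O=Q$ and $Z=\Sigma\cap\{U\ge\eta\}$. A shear does not change projections to $Q$. By (6), the function $U$ expressed in the variables $(q,\theta)$ has the required properties.

*Part (b) for $n\ge3$.* The compact manifold $\mathcal M=\{B\le1\}$ is a deformation retract of $Q\times\mathbb R^n$, so it is contractible. The set $\{B>0\}$ is diffeomorphic to $\partial\mathcal M\times(0,\infty)$. It arises from $Q\times\mathbb R^n$ by deleting a closed subset of a submanifold of codimension $n\ge3$, so it is simply connected by general position. Hence $\partial\mathcal M$ is simply connected.

A compact contractible smooth manifold of dimension at least six with simply connected boundary is diffeomorphic to a closed ball [15, §9, Proposition A]. Identify $\mathcal M$ with the unit ball, and let $B_1\le0$ be the squared radius minus one. For small $\delta>0$, the function $B_1$ has positive derivative along $\nabla B$ on the collar $\{1-2\delta\le B\le1\}$. Let $\chi$ be smooth and nondecreasing, equal to $0$ below $1-2\delta$ and to $1$ above $1-\delta$. Put
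$$U_0=\chi(B)B+(1-\chi(B))B_1 .$$
Since $B>B_1$ on the collar, $U_0$ has positive derivative along $\nabla B$ there. So $U_0$ has exactly one critical point, a nondegenerate minimum. Take $U\in\mathcal G$ close enough to have the same property. Call its minimizer $z^*=(q^*,w^*)$, and subtract a constant so that $U(z^*)=0$.

Near $z^*$, the set $\Sigma$ is a smooth graph $w=\zeta(q)$, and $U(q,\zeta(q))$ has a nondegenerate minimum at $q^*$. The Morse lemma [12, Lemma 2.2] gives a chart $y=\Phi(q)$ with $U(q,\zeta(q))=\|y\|^2$. Over a neighbourhood of $q^*$, consider the shear
$$\theta^*=w-\zeta(q)-J^{-1}y+\psi(w_1)e_n,$$
where $e_n$ is the last basis vector and the smooth function $\psi$ vanishes near $w_1^*$. On the graph near $z^*$ we have $p=2y^\top J$, and so $p\,\theta^*=-2\|y\|^2$.

The other points of $\Sigma$ over $q^*$ form a compact set. By Lemma 4.2(b), it splits into parts $\{p_n>0\}$ and $\{p_n<0\}$, whose images under $w_1$ are disjoint compact sets missing $w_1^*$. Choose $\psi$ sufficiently negative on the first image and sufficiently positive on the second. By compactness, $p\,\theta^*<0$ on $\Sigma\setminus\{z^*\}$ over a neighbourhood of $q^*$.

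Lemma 4.2(a) gives a shear with the same inequality on all of $\Sigma$ over $Q\setminus\{q^*\}$. Join the two with a cutoff in $q$. The resulting shear $\theta$ equals $\theta^*$ for $q$ near $q^*$ and satisfies $p\,\theta<0$ on $\Sigma\setminus\{z^*\}$. In the variables $(q,\theta)$, the minimizer is $(q^*,0)$, and $U$ is descending elsewhere by (6). Near the minimizer, $s=y+J\theta=J(w-\zeta(q))$. Thus (9) follows from the strict convexity of $U$ in $w$ there. $\square$

### 4.3 Proof of Theorem 4.1

*Part (i).* Let $\pi:Q\to S$ be a retraction homotopic in $Q$ to the identity. Fix an input, and let $\varphi_t(q)$ be the position at time $t$ of the trajectory starting at $(\pi(q),0)$. By safety and continuity, every $\varphi_t:Q\to Q$ is homotopic to $\varphi_0=\pi$, and hence to the identity. Applying (1) with $C=S\times\{0\}$ gives
$$\omega(Q)\le\operatorname{diam}\varphi_t(Q)\le\beta(\operatorname{diam}S,t)+c .$$
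Letting $t\to\infty$ gives $c\ge\omega(Q)$.

If $c=0$, the sets $\varphi_t(Q)$ have diameters tending to zero and stay in one compact subset of $Q$. One of them therefore lies in a Euclidean ball contained in $Q$. The identity of $Q$ is then homotopic to a constant.

*Part (ii).* Take $U$ and $\eta$ from Proposition 4.3(a). Apply Lemma 3.6 with $Q_1$ the projection of $\{U\le\eta\}$, and define
$$\mathcal U(x)=U\big(x_1,\sigma(x)x_2/\lambda\big),\qquad\lambda>0.\tag{11}$$
This function is smooth and proper on $X$. For small $\lambda$, we have $\sigma=1$ near the set
$$\mathcal E=\{\mathcal U\le\eta\}=\{(q,\lambda w):U(q,w)\le\eta\},$$
and $\operatorname{diam}\mathcal E<c$.

At a point of $\{\mathcal U\ge\eta\}$ where $\nabla_{x_2}\mathcal U=0$, the chain rule gives $\nabla_wU=0$ and
$$\nabla_{x_1}\mathcal U\,x_2=(\lambda/\sigma)\,pw<0 .$$
Put $D=\bar d+\max_{\upsilon\in W}\|\upsilon\|$. It follows that, near each point of $\{\mathcal U\ge\eta\}$, all large constants $K$ satisfy
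$$\nabla_{x_1}\mathcal U\,x_2+D\|\nabla_{x_2}\mathcal U\|-K\|\nabla_{x_2}\mathcal U\|^2<0.\tag{12}$$
A partition of unity gives a smooth $K(x)$ satisfying (12) on the whole of $\{\mathcal U\ge\eta\}$. Take $\alpha$ to be
$$\alpha_{\rm out}(x)=-K(x)\,\nabla_{x_2}\mathcal U(x)^\top.\tag{13}$$

By (3), $\dot{\mathcal U}$ is at most the left side of (12). This bound is independent of the input, and it is bounded away from zero on every compact shell $\{\eta\le\mathcal U\le\eta'\}$. Hence all sublevel sets at levels at least $\eta$ are forward invariant, and $\mathcal E$ is absorbing. The system is safe, and Theorem 2.3(a) applies.

*Part (iii).* Take $U$ and $\Phi$ from Proposition 4.3(b). Choose $\eta>0$ so that $\{U\le3\eta\}$ lies in an open neighbourhood on which (9) holds. Then choose $\rho>0$ so that $\{\|y\|\le3\rho,\ \|s\|\le2\rho\}$ lies in the chart and in $\{U\le\eta\}$.

We first bring $R$ into the chart. Since $Q$ is connected, some diffeomorphism of $Q$ takes a point of $Q'$ to $q^*$. Precede it by a diffeomorphism, compactly supported in $Q'\cong\mathbb R^n$, that squeezes $R$ close to this point. The composition $\Psi$ maps $R$ into $\{\|y\|\le\rho\}$. Replace $U$ by $U(\Psi(q),\Psi'(q)w)$, where $\Psi'$ is the Jacobian, and replace $\Phi$ by $\Phi\circ\Psi$. This preserves properness, the descending property and the expression of $U$ in $(y,s)$. We may thus assume that $\|\Phi(r)\|\le\rho$ on $R$.

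Define $\mathcal U$ by (11), now with $Q_1$ the projection of $\{U\le3\eta\}$. Take $\lambda$ so small that $\sigma=1$ near $\{\mathcal U\le3\eta\}$. On this set,
$$y=\Phi(x_1),\qquad s=y+Jx_2/\lambda .$$
Let $\alpha_{\rm out}$ be given by (13), with (12) holding on $\{\mathcal U\ge2\eta\}$. For $i=1,2$, let $\chi_i\in[0,1]$ be a smooth function of $\mathcal U$, equal to $1$ for $\mathcal U\le i\eta$ and to $0$ for $\mathcal U\ge(i+1)\eta$. With a constant $K_0$ to be chosen, set
$$\alpha=\chi_2\,\alpha_{\rm in}+(1-\chi_2)\,\alpha_{\rm out},\qquad \alpha_{\rm in}=-K_0\lambda J^{-1}\big(s-\chi_1\Phi(r)\big).\tag{14}$$

*Safety.* On the compact shell $\{2\eta\le\mathcal U\le3\eta\}$ we have $\chi_1=0$. There, the feedback $\alpha_{\rm in}$ alone gives
$$\dot{\mathcal U}\le\nabla_{x_1}\mathcal U\,x_2+D\|\nabla_{x_2}\mathcal U\|-K_0\nabla_sU\,s .$$
By (9), the last term is negative unless $s=0$. When $s=0$, the second term vanishes and the first is negative. By compactness, the right side is negative on the whole shell for all large $K_0$. Since $\dot{\mathcal U}$ is affine in $\alpha$, the feedback (14) bounds $\dot{\mathcal U}$ by a negative continuous function on $\{\mathcal U\ge2\eta\}$. As in part (ii), the system is safe and $\{\mathcal U\le2\eta\}$ is absorbing.

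*Entry into the core.* On $\{\mathcal U\le2\eta\}$ the closed loop reads
$$\dot y=\lambda(s-y),\qquad \dot s=-K_0\big(s-\chi_1\Phi(r)\big)+E,\tag{15}$$
where
$$E=Jx_2+\lambda^{-1}\big(\dot Jx_2+J(\Delta(x)+\upsilon)\big)$$
and $\dot J$ is the derivative of $J$ in the direction $x_2$. By (3) and compactness, there is $L>0$ such that on this set
$$\|E\|\le L,\qquad \|E-E'\|\le L\big(\|y-y'\|+\|s-s'\|+\|\upsilon-\upsilon'\|\big).$$
The constant $L$ does not depend on $K_0$, and it depends on $\Delta$ only through $\bar d$ and $\ell$. Require
$$K_0\ge\max\{2L/\rho,\ 3L+\lambda/2\}.$$
Then $\frac{d}{dt}\|s\|\le-L$ whenever $\|s\|\ge2\rho$. Once $\|s\|\le2\rho$, we have $\frac{d}{dt}\|y\|\le-\lambda\rho$ whenever $\|y\|\ge3\rho$. Hence $\mathcal E=\{\|y\|\le3\rho,\ \|s\|\le2\rho\}$ is absorbing, and $\chi_1=1$ on it.

*Contraction.* On $\mathcal E\times\mathcal E$, let
$$V=\|y-y'\|+\frac{\lambda}{2L}\|s-s'\| .$$
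The coordinate change is bi-Lipschitz on the compact set $\mathcal E$, so $V$ is comparable to $\|x-x'\|$. By (15), almost everywhere,
$$\dot V\le-\frac\lambda2\|y-y'\|-\frac{\lambda}{2L}(K_0-3L)\|s-s'\|+\frac\lambda2\|\upsilon-\upsilon'\|+\frac{\lambda K_0}{2L}\|\Phi(r)-\Phi(r')\| .$$
The first two terms sum to at most $-\lambda V/2$, and $\Phi$ is Lipschitz on $R$. Theorem 2.3(b) gives exponential $\delta$-ISS with $\kappa=\lambda/2$.

*Tracking.* Let $\nu=\|\dot r\|_\infty\max_R\|J\|$. On $\mathcal E$, (15) gives
$$\limsup_{t\to\infty}\|s-\Phi(r)\|\le\frac{L+\nu}{K_0},\qquad \limsup_{t\to\infty}\|y-\Phi(r)\|\le\frac{L+\nu}{K_0}+\frac\nu\lambda .$$
The point $y=s=\Phi(r)$ is the state $(r,0)\in\mathcal E$. Since $x$ is a Lipschitz function of $(y,s)$ on $\mathcal E$, a further increase of $K_0$ yields (5). $\square$

**Remark 4.4.** The quality of the learned model affects the gains, but not the best offset. The feedback is bounded on every compact invariant set and may be unbounded near $\partial X$. In (ii), the input $\upsilon$ is dominated like a disturbance. In (iii), the rate $\lambda$ may be small, so (5) is informative for set-points and slow references.

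**Remark 4.5.** The same argument applies to the full-row-rank systems $\dot x=f(x)+g(x)u$ of [6], under (3), on any safe set with a diffeomorphism $y=\Phi(x)$ onto $\mathbb R^n$. Use a right inverse of $g$ in (4) and take $\alpha=-K(x)J^{-1}(y-\Phi(r))$. Then
$$\dot y=-K(x)(y-\Phi(r))+J(\Delta+\upsilon).$$
If $K\ge1+D\|J\|$, the system is safe and the ball $\|y\|\le1+\max_R\|\Phi\|$ is absorbing. If $K$ is also a large constant on this ball, Theorem 2.3(b) applies with $V=\|y-y'\|$. So star-shapedness is not needed in that setting, and one feedback serves the whole safe set.

## 5 Case Study: Two-Link Manipulator

We return, analytically, to the manipulator of [5, Section 5]. Here $n=2$, and $g$ is the inverse of the inertia matrix. The drift is smooth, so Assumption 3.2 holds for a Matérn kernel of smoothness greater than one, once a norm bound is supplied. The interior of the safe set used there is
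$$X=\Big\{x:\ \sum_{i=1}^2\big[(2x_{1,i}/\pi)^{20}+(5x_{2,i})^{20}\big]<1\Big\}.$$
This set is closed under braking, and $Q$ is convex.

The offset reported in [5] is $c=8.6$, whereas $\operatorname{diam}X<4.5$. Theorem 4.1(iii), with the explicit function (10), gives $c=0$ and keeps $X$ invariant. Any prescribed compact set of joint positions in $Q$ is available as set-points, to any prescribed accuracy.

To include initial states on $\partial X$, replace the bound $1$ by $1+\delta$. Here $\delta>0$ is arbitrary and does not depend on the model error. Some such concession is necessary. At the boundary point with $x_{1,1}>0$, $x_{1,2}=0$ and $x_2=(t,0)$, remaining in $\overline X$ requires a deceleration of order $t^{-18}$ as $t\downarrow0$. Thus no bounded feedback keeps $\overline X$ invariant.

Now forbid a compact smooth region $\mathcal O\subset Q$ of joint positions, with $Q\setminus\mathcal O$ connected. Assumption 3.4 still holds, and
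$$\omega(Q\setminus\mathcal O)=\operatorname{diam}\mathcal O .$$
To see this, let $P\subset Q$ be the closed $\delta$-neighbourhood of $\operatorname{conv}\mathcal O$, with $\delta$ small. Moving each point straight to its nearest point in $P$ is a homotopy within $Q\setminus\mathcal O$, so the width is at most $\operatorname{diam}\mathcal O+2\delta$. Conversely, let $\varphi$ be homotopic to the identity of $Q\setminus\mathcal O$. The loop $\varphi(\partial P)$ winds once around every point of $\mathcal O$. Its convex hull therefore contains $\mathcal O$, and its diameter is at least $\operatorname{diam}\mathcal O$.

By Theorem 4.1, the infimum of the achievable offsets for this manipulator is exactly the diameter of the forbidden region.

## 6 Conclusion

For partially unknown second-order systems under Assumptions 3.1, 3.2 and 3.4, the best offset in safe incremental stabilization depends only on the set of safe positions. Its infimum is $\omega(Q)$, and zero is attained exactly when $Q$ is contractible. Static feedback suffices for both results. Bounded actuators and safe sets that are not closed under braking are not covered. For general $Q$ with $n\ge3$, the proof establishes that the feedback exists but does not give an algorithm for computing it.

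## References

[1] D. Angeli, "A Lyapunov approach to incremental stability properties," *IEEE Trans. Automatic Control*, vol. 47, no. 3, pp. 410–421, 2002.

[2] M. Zamani and P. Tabuada, "Backstepping design for incremental stability," *IEEE Trans. Automatic Control*, vol. 56, no. 9, pp. 2184–2189, 2011.

[3] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[4] Y. Kawano and K. Kashima, "An LMI framework for contraction-based nonlinear control design by derivatives of Gaussian process regression," arXiv:2301.08398, 2023.

[5] P. Sangeerth, D. S. Sundarsingh, B. S. Dey, and P. Jagtap, "Controller for incremental input-to-state practical stabilization of partially unknown systems with invariance guarantees," arXiv:2510.10450, 2025.

[6] P. Sangeerth, P. Ghosh, and P. Jagtap, "Incremental input-to-state stabilization of partially unknown control-affine systems within prescribed safe sets," arXiv:2611.13556, 2026.

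[7] F. W. Wilson, "The structure of the level surfaces of a Lyapunov function," *J. Differential Equations*, vol. 3, pp. 323–329, 1967.

[8] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, vol. 39, pp. 63–70, 2000.

[9] B. Mazur, "A note on some contractible 4-manifolds," *Annals of Mathematics*, vol. 73, pp. 221–228, 1961.

[10] T. Quartz, M. Fitzsimmons, and J. Liu, "A converse control Lyapunov theorem for joint safety and stability," arXiv:2509.12182, 2025.

[11] E. D. Sontag, "Smooth stabilization implies coprime factorization," *IEEE Trans. Automatic Control*, vol. 34, no. 4, pp. 435–443, 1989.

[12] J. Milnor, *Morse Theory*. Princeton University Press, 1963.

[13] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*. Springer, 1973.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

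[15] J. Milnor, *Lectures on the h-Cobordism Theorem*. Princeton University Press, 1965.
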